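# The price of stacking curves in partially functional linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

When a regression has several functional predictors, principal components can be extracted from each curve separately, or from the curves stacked into one object. We ask whether this choice can change the rate of prediction. We find, up to constants, the smallest worst-case error of any orthogonally equivariant method applied to the stacked curves. Such methods include multivariate principal component regression, partial least squares and ridge regression. If the eigenvalues decay as $k^{-a}$, allowing any fixed amount of correlation between curves limits all of them to the rate $n^{-2a/(2a+1)}$. This holds even when the joint covariance is known and the response depends on one component of one curve, a case in which separate components give $n^{-1}$. With unrestricted correlation the limit is $n^{-a/(a+1)}$. Separate components can also lose, but their loss does not grow with the correlation.

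*Some key words:* Equivariance; Minimax rate; Multivariate functional data; Principal component; Saturation.

## 1. Introduction

Regression on several curves usually begins with one of two reductions. Lian (2013) and Kong et al. (2016) expand each curve in its own eigenfunctions. Kong et al. allow the curves to be dependent, provided that the covariance matrix of the standardized scores and scalar covariates is well conditioned. We call this the marginal approach. The joint approach stacks the curves and reduces them together, by principal components (Ramsay & Silverman, 2005; Chiou et al., 2014; Happ & Greven, 2018) or by partial least squares (Moindjié et al., 2022). Joint components are uncorrelated and reconstruct the curves optimally, so dependence is often taken as a reason to prefer them.

Each approach has a theory of its own. Hall & Horowitz (2007) obtained minimax rates for one curve. Rates for several curves appear in Guo et al. (2023) and, under source conditions, in arXiv:2612.20763. For a predictor in a Hilbert space, Hucker & Wahl (2023) compared regression on estimated and true components, and Kim et al. (2026) showed that principal component regression dominates all monotone spectral filters. Ridge regression saturates, meaning that it cannot benefit from smoothness beyond a fixed level (Engl et al., 1996; Li et al., 2023). Principal component regression has no such limit when smoothness is measured in the eigenbasis that it uses. We are not aware of a comparison of the two approaches in terms of rates.

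We show that stacking itself causes saturation. Under the smoothness assumed by Kong et al. (2016), every joint method is polynomially slower in the worst case than marginal regression. We quantify the loss for general eigenvalues and coefficient bounds, and we also determine the loss in the opposite direction.

Two earlier ideas are close to ours. By the Heinz inequality, comparable operators define the same smoothness classes up to the power $1/2$, though not necessarily beyond it (Engl et al., 1996, Ch. 8). This explains why the two approaches agree for rough slopes, but it gives no statistical lower bound. Symmetrization as a source of lower bounds for rotation-invariant learners is due to Ng (2004) and others, including Warmuth et al. (2024), who treat sparse targets in finite dimensions. Our main addition is a construction of least favourable cross-covariances that leaves every marginal law unchanged.

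## 2. Marginal and joint regression

We observe $n$ independent copies $(x_i,z_i,y_i)$ of centred variables $(X,Z,Y)$ satisfying
$$
Y=\sum_{j=1}^d\int_0^1\beta_j(t)X_j(t)\,dt+Z^{\mathrm T}\gamma+\epsilon=\langle\beta,X\rangle+Z^{\mathrm T}\gamma+\epsilon .
$$
Here $d\ge2$, the stacked curve $X$ is fully observed in $\mathcal H=L^2[0,1]^d$, and $Z$ contains $q\ge0$ scalar covariates. Selection of variables is not considered.

Let $K$ be the covariance operator of $X$, and let $K_j=\sum_kw_{jk}\phi_{jk}\otimes\phi_{jk}$ be that of $X_j$, with eigenvalues in decreasing order. Put $D=\operatorname{diag}(K_1,\ldots,K_d)$ and $\|h\|_K^2=\langle h,Kh\rangle$. For $(X,Z)$ independent of the sample, the prediction error is
$$
\mathrm{PE}=E\{\langle\hat\beta-\beta,X\rangle+Z^{\mathrm T}(\hat\gamma-\gamma)\}^2 .
$$

An estimator, which may use $K$ as well as the data, is a *joint method* if, for every orthogonal map $O$ of $\mathcal H$, replacing each $x_i$ by $Ox_i$ and $K$ by $OKO^*$ replaces $\hat\beta$ by $O\hat\beta$. The definition covers regression on joint components, however they are selected or shrunk from the eigenvalues, scores and responses, provided the rule ignores their arbitrary signs. It also covers partial least squares, ridge regression and gradient descent from zero, with crossvalidated tuning. Fixed weights on the curves can be absorbed into the $K_j$. Group penalties, roughness penalties and data-dependent weights on individual curves are not covered.

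Our upper bounds use two simple estimators. Each computes eigenfunctions from $m=\lfloor n/2\rfloor$ subjects, and then regresses $Y$ on the scores and $Z$ by least squares in the remaining subjects, with at most $n/4$ regressors. *Marginal regression* uses the leading eigenfunctions of each sample covariance $\hat K_j$. *Joint regression* uses those of $\hat K$. Neither uses $K$.

## 3. Regularity conditions

Fix $L\ge1$ and $\rho\in[0,1]$. The first two conditions concern given sequences $w_1\ge w_2\ge\cdots>0$ and $\bar b_{jk}\ge0$.

(A1) For every $s\ge1$, $\sum_{k\ge s}w_k\le Lsw_s$.

(A2) We have $\sum_{j,k}\bar b_{jk}^2<\infty$, $\sum_{j,k}w_k\bar b_{jk}^2\le L\sigma^2$, $n\ge8$ and $q\le n/8$.

Condition (A1) allows polynomial decay, exponential decay and ties, while (A2) bounds the signal-to-noise ratio. Let $\mathcal P$ be the class of laws satisfying the next three conditions, with $\gamma$ arbitrary.

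(B1) The pair $(X,Z)$ is Gaussian, and $\epsilon\sim N(0,\sigma^2)$ is independent of it.

(B2) We have $w_k/L\le w_{jk}\le Lw_k$ and $\beta_j=\sum_kb_{jk}\phi_{jk}$, where $|b_{jk}|\le\bar b_{jk}$.

(B3) We have $(1-\rho)D\le K\le(1+L\rho)D$.

Condition (B3) is the counterpart, for the curves, of the eigenvalue condition of Kong et al. (2016). For $d=2$ it says that the largest canonical correlation is at most $\rho$. For $\rho=1$ and $L\ge d-1$ it is no restriction, since $K\le dD$ always holds.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 4. Theoretical properties

### 4·1. The cost of stacking

With the convention $1/0=\infty$, define
$$
\Gamma(u)=\sum_{j,k}\bar b_{jk}^2\min\Big\{w_k,\ u,\ \frac{u^2}{(1-\rho)w_k}\Big\},
$$
$$
M_n=\min_{s\ge0}\Big(\sum_j\sum_{k>s}w_k\bar b_{jk}^2+\frac{ds\sigma^2}n\Big),\qquad
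S_n=\min_{s\ge0}\Big\{\rho^2\Gamma(w_{s+1})+\frac{ds\sigma^2}n\Big\}.
$$
The quantity $M_n$ is the usual balance of truncation bias and variance. In $S_n$, the components with $k\le s$ contribute to the bias as well. Let $J_n$ be the infimum of $\sup_{\mathcal P}\mathrm{PE}$ over all joint methods.

**Theorem 1.** *Under (A1) and (A2), the following hold with constants depending only on $L$.*

*(a) We have*
$$
c\,(S_n+q\sigma^2/n)\le J_n\le C\,(M_n+S_n+q\sigma^2/n),
$$
*and joint regression with a suitable truncation attains the upper bound.*

*(b) Marginal regression with a suitable common truncation satisfies $\sup_{\mathcal P}\mathrm{PE}\le C(M_n+q\sigma^2/n)$.*

Since $S_n\ge\rho^2M_n$, the bounds in (a) match whenever $\rho$ is bounded away from zero. In that case no joint method improves on marginal regression over $\mathcal P$ by more than a constant, whatever the sequences $w_k$ and $\bar b_{jk}$. For the customary smoothness classes we obtain the exact order for all $\rho$.

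**Corollary 1.** *Let $w_k=k^{-a}$ and $\bar b_{jk}=k^{-b}$, with $a>1$ and $b>1/2$. Fix $d$, $q$, $\sigma$ and a sufficiently large $L$. The minimax rate over all estimators is $r_n=n^{-(a+2b-1)/(a+2b)}$, and marginal regression attains it for every $\rho$.*

*(a) For fixed $0<\rho<1$, $J_n\asymp r_n$ if and only if $b<(a+1)/2$.*

*(b) If $b>(a+1)/2$, then uniformly in $\rho\in[0,1]$,*
$$
J_n\asymp r_n+\min\Big\{\Big(\frac{\rho^2}{1-\rho}\Big)^{1/(2a+1)}n^{-2a/(2a+1)},\ n^{-a/(a+1)}\Big\}.
$$

The assumptions of both Hall & Horowitz (2007) and Kong et al. (2016) imply $b>(a+1)/2$. In that range a joint method can be rate optimal only if $\rho^2=O\{n^{-(2b-a-1)/(a+2b)}\}$. At $\rho=1$, the rate no longer depends on $b$.

The lower bound in Theorem 1 uses curves with equal spectra. The next result shows that this is inessential, and that one irrelevant curve is enough to impose the limit.

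**Theorem 2.** *Let $d=2$, let $K_1\ne0$ be arbitrary, and suppose that $w_{2k}-w_{2,k+1}\asymp k^{-a-1}$ for some $a>1$. Let $\beta=(\phi_{11},0)$, and fix $\sigma>0$ and $0<\rho<1$. For every large $n$ there is a law satisfying (B1), with these marginal covariances and a single nonzero canonical correlation of at most $\rho$, under which every joint method has*
$$
\mathrm{PE}\ge c\,n^{-2a/(2a+1)},\qquad E\|\hat\beta-\beta\|^2\ge c\,n^{-a/(2a+1)} .
$$

Since $K_1$ may have rank one, Theorem 2 also applies when a scalar covariate is stacked with a curve. Saturation also occurs under familiar laws that do not change with $n$.

**Proposition 1.** *Let $X_j(t)=B_j(t)+t\zeta_j$ $(j=1,2)$. Here $B_1$ and $B_2$ are independent Brownian bridges, and $(\zeta_1,\zeta_2)$ is an independent normal pair with unit variances and correlation $\rho\in(0,1)$. Let $q=0$, $\beta_1(t)=2^{1/2}\sin(\pi t/2)$ and $\beta_2=0$, and assume (B1). Then marginal regression attains $\mathrm{PE}=O(n^{-1})$, while every joint method has $\mathrm{PE}\ge cn^{-5/6}$ and $E\|\hat\beta-\beta\|^2\ge cn^{-1/2}$.*

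These curves are standard Brownian motions linked only through their endpoints, and the response depends on the first component of the first curve.

### 4·2. The cost of separating

Condition (B2) measures smoothness in the marginal bases. For a fair comparison we also consider the slope that most favours joint regression.

**Theorem 3.** *Let $w_k=k^{-a}$ with $a>1$, and fix $d$, $q$, $\sigma$, $L$ and $0<\rho\le1$. In the definition of $\mathcal P$, replace the condition on the $b_{jk}$ by the requirement that $\beta$ be a unit leading eigenfunction of $K$. Then joint regression attains worst-case error $O(n^{-1})$. The worst-case error of marginal regression, minimized over nonrandom truncations $s_1,\ldots,s_d$, has exact order $n^{-2a/(2a+1)}$.*

Table 1 displays the asymmetry. Its first row follows from Theorem 1 with $\bar b_{11}=1$ and all other $\bar b_{jk}=0$.

Table 1: *Worst-case orders of the prediction error when $w_k=k^{-a}$*

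| Direction of the slope | Marginal regression, $0<\rho\le1$ | Best joint method, $0<\rho<1$ | Best joint method, $\rho=1$ |
|---|---|---|---|
| First marginal eigenfunction | $O(n^{-1})$ | $n^{-2a/(2a+1)}$ | $n^{-a/(a+1)}$ |
| First joint eigenfunction | $n^{-2a/(2a+1)}$ | $O(n^{-1})$ | $O(n^{-1})$ |

The cap on the loss of marginal regression has a finite-sample version that needs neither §3 nor sample splitting. For one curve, Dhillon et al. (2013) proved such an inequality with the factor $4$.

**Theorem 4.** *Fix any design, and let the response vector have mean $f\in\mathbb R^n$ and covariance $\sigma^2I$. Let $\hat f_\lambda$ be the fit minimizing $n^{-1}\sum_i(y_i-\langle\beta,x_i\rangle-z_i^{\mathrm T}\gamma)^2+\lambda\|\beta\|^2$, where $\lambda>0$. Let $\hat f$ be the least squares fit on the scalar covariates and all marginal sample components whose eigenvalues exceed $\lambda d^{-1/2}$. Then*
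$$
E\|\hat f-f\|^2\le10d\,E\|\hat f_\lambda-f\|^2 .
$$
*No choice of marginal truncations gives a factor below $(d+1)/2$ for all designs.*

## 5. Auxiliary lemmas

Lemma 1 says that a joint method cannot recover small coefficients in the joint eigenbasis, however simple the slope is in another basis.

**Lemma 1.** *Assume (B1), with $Z$ independent of $X$. Let $\psi_i$ be orthonormal eigenfunctions of $K$ with eigenvalues $\lambda_i>0$. Put $\theta_i^2=\lambda_i\langle\beta,\psi_i\rangle^2$ and $\mathcal I=\{i:\theta_i^2\le\sigma^2/n\}$. For a universal $c$, every joint method satisfies*
$$
\mathrm{PE}\ge c\sum_{i\in\mathcal I}\theta_i^2,\qquad E\|\hat\beta-\beta\|^2\ge c\sum_{i\in\mathcal I}\theta_i^2/\lambda_i .
$$

Lemma 2 creates many such coefficients by a small relative change of covariance.

**Lemma 2.** *Let $V=\sum_iv_i\phi_i\otimes\phi_i$, with $v_i>0$ and orthonormal $\phi_i$. Let $h=\sum_{i\in\mathcal U}h_i\phi_i\ne0$, with $\mathcal U$ finite. Let $\mathcal T$ be a set of $t\ge1$ indices outside $\mathcal U$ on which $v_l\ge u>0$, and put $\Theta^2=\sum_{i\in\mathcal U}h_i^2\min(v_i,u^2/v_i)$. For each $0\le\delta\le1/2$ there is an orthogonal $O$ such that*
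$$
(1-2\delta)^2V\le OVO^*\le(1+2\delta)^2V,
$$
$$
v_l\langle h,O\phi_l\rangle^2=v_l\langle Oh,\phi_l\rangle^2=\delta^2\Theta^2/t\qquad(l\in\mathcal T).
$$

Such a change can be placed entirely in the cross-covariances. Let $W$ be the covariance of $e$ independent curves, and let $(1-\rho)W\le V'\le(1+\rho)W$. For $2e$ curves, set
$$
K=\begin{pmatrix}W&W-V'\\ W-V'&W\end{pmatrix}. \tag{1}
$$
This operator acts as $V'$ on vectors $(x,-x)$ and as $2W-V'$ on vectors $(x,x)$. It is therefore a covariance satisfying (B3), and its marginals do not depend on $V'$.

Lemma 3 controls approximation by estimated eigenfunctions. Part (a) is a standard change of norm; see Hucker & Wahl (2023). Part (b) is a relative version of the argument of Davis & Kahan (1970).

**Lemma 3.** *Let $\hat{\mathcal G}$ be the span of the first $r$ sample eigenfunctions from $m$ centred Gaussian elements with covariance $K$. Let $\lambda>0$ be at least the $(r+1)$th eigenvalue of $K$. Put $\nu=\operatorname{tr}\{K(K+\lambda)^{-1}\}$ and $\Delta(h)=E\inf_{g\in\hat{\mathcal G}}\|h-g\|_K^2$.*

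*(a) For every $h$,*
$$\Delta(h)\le C\lambda^2\langle h,(K+\lambda)^{-1}h\rangle+C\|h\|_K^2\,\nu/m .$$

*(b) Let $D$ be any covariance operator satisfying (B3) with $\rho\le1/2$. If $h$ is a combination of eigenfunctions of $D$ with eigenvalues at least $4\lambda$, then*
$$\Delta(h)\le C\rho^2\lambda^2\langle h,D^{-1}h\rangle+C\|h\|_K^2\,\nu/m .$$

Lemma 4 converts approximation error into prediction error.

**Lemma 4.** *Assume (B1) and $n\ge8$. Condition on the first $m$ subjects, and suppose that the covariance matrix of the regressors has rank $p\le n/4$. Let $A^2$ be the mean squared error of the best linear approximation to $E(Y\mid X,Z)$ by these regressors. Then the conditional prediction error lies between $A^2+\sigma^2p/n$ and $3A^2+8\sigma^2p/n$.*

## 6. Proof of lemmas

*Proof of Lemma 1.* By independence, $\mathrm{PE}\ge E\|\hat\beta-\beta\|_K^2$. Take a finite $\mathcal I_0\subset\mathcal I$, and let $O$ change the signs of some of the $\psi_i$ with $i\in\mathcal I_0$. Then $OKO^*=K$, and the data $(Ox_i,z_i,y_i)$ follow the model with slope $O\beta$. By equivariance, $E\|\hat\beta-\beta\|_K^2$ and $E\|\hat\beta-\beta\|^2$ are the same at all these slopes.

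Two such laws differing only in the $i$th sign have Kullback–Leibler divergence $2n\theta_i^2/\sigma^2\le2$. The two error probabilities of any test between them therefore sum to at least $\exp(-2)/2$ (Tsybakov, 2009, Lemma 2.6). A wrong sign for $\langle\hat\beta,\psi_i\rangle$ costs at least $\theta_i^2$ in the first loss and $\theta_i^2/\lambda_i$ in the second. Average over all signs, as in Assouad's lemma, and let $\mathcal I_0$ increase to $\mathcal I$. □

*Proof of Lemma 2.* We work on the span indexed by $\mathcal U\cup\mathcal T$, and take $O$ to be the identity on its complement. Put
$$
x=\frac{\delta}{\Theta}\sum_{i\in\mathcal U}h_i\min(v_i,u^2/v_i)\,\phi_i,\qquad y=\sum_{l\in\mathcal T}(tv_l)^{-1/2}\phi_l .
$$
Then $\langle x,h\rangle=\delta\Theta$, and
$$
\|V^{-1/2}x\|\le\delta,\quad\|V^{1/2}x\|\le\delta u,\quad\|V^{1/2}y\|=1,\quad\|V^{-1/2}y\|\le1/u .
$$
Define the skew-symmetric operator $Rf=\langle x,f\rangle y-\langle y,f\rangle x$, and let $B=V^{-1/2}RV^{1/2}$. The operator $B$ exchanges the spans indexed by $\mathcal U$ and $\mathcal T$, and each of its two blocks has norm at most $\delta$. Hence $\|B\|\le\delta$. Since $R$ is normal and similar to $B$, also $\|R\|\le\delta$.

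Let $O=R+(I+R^2)^{1/2}$, with the root given by the binomial series. Then $O^*O=I$. Moreover, $F=V^{-1/2}OV^{1/2}=B+(I+B^2)^{1/2}$ satisfies $\|F-I\|\le\delta+\delta^2\le2\delta$. The operator inequalities follow from $OVO^*=V^{1/2}FF^*V^{1/2}$.

Finally, $R^2$ preserves both spans. For $l\in\mathcal T$ this gives
$$
\langle Oh,\phi_l\rangle=-\langle h,O\phi_l\rangle=\langle Rh,\phi_l\rangle=\delta\Theta(tv_l)^{-1/2}.\qquad\square
$$

*Proof of Lemma 3.* Let $\eta=\|(K+\lambda)^{-1/2}(\hat K-K)(K+\lambda)^{-1/2}\|$. For a Gaussian covariance $\Sigma$ estimated from $m$ observations, Koltchinskii & Lounici (2017) show that
$$
E\|\hat\Sigma-\Sigma\|^2\le C\{\|\Sigma\|\operatorname{tr}(\Sigma)/m+\operatorname{tr}(\Sigma)^2/m^2\}.
$$
Applied to $(K+\lambda)^{-1/2}X$, this gives $E\min(\eta^2,1)\le C\nu/m$. On the event $\eta>1/2$ we take $g=0$, at an expected cost of at most $C\|h\|_K^2\nu/m$.

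On the event $\eta\le1/2$,
$$
(K+\lambda)/2\le\hat K+\lambda\le3(K+\lambda)/2 .
$$
Let $Q$ project onto the orthogonal complement of $\hat{\mathcal G}$. The min-max principle gives $\|\hat KQ\|\le2\lambda$. Hence $\|(K+\lambda)^{1/2}Q\|^2\le6\lambda$, and in particular $\|Qh\|_K^2\le6\lambda\|Qh\|^2$. Part (a) follows because
$$
\|Qh\|^2\le3\lambda\langle h,(\hat K+\lambda)^{-1}h\rangle\le6\lambda\langle h,(K+\lambda)^{-1}h\rangle .
$$

For (b), iterate the identity $Qh=Q(D-\hat K)D^{-1}h+\hat KQD^{-1}h$. The remainder after $i$ steps has norm at most $2^{-i}\|h\|$, so
$$
Qh=\sum_{i\ge0}(\hat KQ)^iQ(D-\hat K)D^{-i-1}h .
$$
By (B3) and the assumption on $h$,
$$
\|Q(D+\lambda)^{1/2}\|^2\le12\lambda,\qquad
\|(D+\lambda)^{-1/2}(D-\hat K)(D+\lambda)^{-1/2}\|\le C(\rho+\eta),
$$
$$
\|(D+\lambda)^{1/2}D^{-i-1}h\|\le2(4\lambda)^{-i}\|D^{-1/2}h\| .
$$
Summing the geometric series yields $\|Qh\|_K^2\le C(\rho^2+\eta^2)\lambda^2\langle h,D^{-1}h\rangle$. In the term containing $\eta^2$, use $\lambda^2\langle h,D^{-1}h\rangle\le\|h\|_D^2\le2\|h\|_K^2$, and take expectations. □

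*Proof of Lemma 4.* The residual of $Y$ from its best linear predictor is $N(0,\sigma^2+A^2)$ and is independent of the regressors. The mean of an inverse Wishart matrix then gives the exact error
$$
A^2+(\sigma^2+A^2)\,p/(n-m-p-1);
$$
see Breiman & Freedman (1983). The denominator lies between $n/8$ and $n$. □

## 7. Proofs of main theorems

In all lower bounds, $Z$ is standard normal and independent of $X$.

*Proof of Theorem 1.* For the lower bound, we first show that for each $s\ge1$,
$$
J_n\ge c\min\{\rho^2\Gamma(w_s),\ ds\sigma^2/n\}. \tag{2}
$$
Assume that the right-hand side is positive. Give every curve the same covariance, with eigenvalues $w_k$, and put $e=\lfloor d/2\rfloor$ and $u=w_s$.

Suppose that $es=1$, so that $ds\le3$. Take independent curves, and take $b_{jk}$ proportional to $\bar b_{jk}$ with $\|\beta\|_K^2=\min(\sum_{j,k}w_k\bar b_{jk}^2,\sigma^2/n)$. Lemma 1 gives (2).

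Now suppose that $es\ge2$. Relabel the curves so that the first $e$ contribute at least one third of $\Gamma(u)$. Let $W$ be their covariance when they are independent, with eigenfunctions $\phi_i$ indexed by $i=(j,k)$. Let $V$ have the same eigenfunctions and the eigenvalues
$$
v_i=\min\{w_k,\max(u,\alpha w_k)\},\qquad\alpha=\frac{1-\rho}{1-\rho/2}.
$$
Then $\alpha W\le V\le W$, and $v_i\ge u$ for $k\le s$. Since $\alpha\le2(1-\rho)$,
$$
\sum_i\bar b_i^2\min(v_i,u^2/v_i)\ge\Gamma(u)/6 .
$$

Among the $es$ indices with $k\le s$, let $\mathcal T$ consist of the $t=\lfloor es/2\rfloor\ge ds/9$ with the smallest terms in this sum. They account for at most half of it. There is thus a finite set $\mathcal U$, disjoint from $\mathcal T$, such that $h=\sum_{i\in\mathcal U}\bar b_i\phi_i$ has $\Theta^2\ge\Gamma(u)/18$.

Apply Lemma 2 with $\delta^2=\min\{\rho^2/64,\ t\sigma^2/(n\Theta^2)\}$, and put $V'=OVO^*$. Then
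$$
(1-\rho)W\le(1-\rho/4)^2\alpha W\le V'\le(1+\rho/4)^2W\le(1+\rho)W .
$$
Use the covariance (1), adding an independent curve if $d$ is odd, and the slope $\beta=(h,0)$. This law belongs to $\mathcal P$. For $l\in\mathcal T$, the vector $2^{-1/2}(O\phi_l,-O\phi_l)$ is an eigenfunction of $K$ with eigenvalue $v_l$, and $\theta_l^2=\delta^2\Theta^2/(2t)\le\sigma^2/n$. Lemma 1 gives $J_n\ge c\delta^2\Theta^2$, which proves (2).

Let $s$ be the largest positive integer with $ds\sigma^2/n\le\rho^2\Gamma(w_s)$, or zero if there is none. Applying (2) at $s+1$, and at $s$ if $s\ge1$, bounds both $\rho^2\Gamma(w_{s+1})$ and $ds\sigma^2/n$ by $CJ_n$. Hence $S_n\le CJ_n$. The testing argument of Lemma 1, applied to $\gamma\in\{\pm\sigma n^{-1/2}\}^q$, gives $J_n\ge cq\sigma^2/n$.

For the upper bound in (a), let $s$ be the larger of the minimizers defining $M_n$ and $S_n$. Let $h$ retain the terms of $\beta$ with $k\le s$. By monotonicity, (B2) and (B3),
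$$
\|\beta-h\|_K^2+\rho^2\Gamma(w_{s+1})+ds\sigma^2/n\le C(M_n+S_n). \tag{3}
$$
By (A2), $\|\beta\|_K^2$, $\|h\|_K^2$ and $\|h\|_D^2$ are at most $C\sigma^2$. If $s=0$, regress on $Z$ alone and use Lemma 4.

Otherwise put $\lambda=w_{s+1}/(4L)$. By (A1), $(k-s)w_k\le L(s+1)w_{s+1}$ for $k>s$. So there is an $s'\le Cs$ with $L(1+L)w_{s'+1}\le\lambda$. If $ds'>n/8$, then $M_n+S_n\ge c\sigma^2$, and regression on $Z$ alone again suffices.

In the remaining case, take $r=ds'$ joint components. Since $K\le(1+L)D$, the $(r+1)$th eigenvalue of $K$ is at most $\lambda$, and
$$
\nu\le ds+L(1+L)d\sum_{k>s}w_k/\lambda\le Cds .
$$
If $\rho\le1/2$, apply Lemma 3(b), noting that $w_{jk}\ge4\lambda$ for $k\le s$ and that $\lambda^2\langle h,D^{-1}h\rangle\le C\Gamma(w_{s+1})$. If $\rho>1/2$, apply Lemma 3(a), with
$$
\lambda^2\langle h,(K+\lambda)^{-1}h\rangle\le\sum_j\sum_{k\le s}\frac{\lambda^2b_{jk}^2}{(1-\rho)w_{jk}+\lambda}\le C\Gamma(w_{s+1}).
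$$
In both cases, $\Delta(h)\le C\{\rho^2\Gamma(w_{s+1})+ds\sigma^2/n\}$. Since $E(A^2)\le2\|\beta-h\|_K^2+2\Delta(h)$, Lemma 4 and (3) complete (a).

For (b), let $s$ be the minimizer defining $M_n$, and define $h$, $\lambda$ and $s'$ as before. The cases $s=0$ and $ds'>n/8$ are handled in the same way. Otherwise retain $s'$ components of each curve. Apply Lemma 3(b) to the $j$th curve alone, with $K=D=K_j$ and $\rho=0$. It gives $\Delta(h_j)\le C\|h_j\|_{K_j}^2s/n$. Summing over $j$ and using $K\le(1+L)D$, we obtain $E(A^2)\le CM_n$. Lemma 4 finishes the proof. □

*Proof of Corollary 1.* Direct calculation gives $M_n\asymp r_n$. Take independent curves with $w_{jk}=w_k$ and $b_{jk}=\pm\min\{k^{-b},\sigma(nw_k)^{-1/2}\}$. The testing argument of Lemma 1 then shows that every estimator has worst-case error at least $cr_n$. Hence $J_n\asymp r_n+S_n$, uniformly in $\rho$.

For fixed $\rho<1$,
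$$
\Gamma(w_s)\asymp\sum_{k>s}k^{-a-2b}+s^{-2a}\sum_{k\le s}k^{a-2b}.
$$
The ratio of this expression to $s^{1-a-2b}$ is bounded if $b<(a+1)/2$ and diverges otherwise. This proves (a).

If $b>(a+1)/2$, then $\sum_k\bar b_{jk}^2/w_k<\infty$. Thus $\Gamma(u)\asymp\min\{u,u^2/(1-\rho)\}$ for $u\le1$, with the lower bound supplied by the terms with $k=1$. Minimizing over $s$ gives (b), since $r_n\ge n^{-1}$. □

*Proof of Theorem 2.* Let $s$ be large and $t=\lfloor\kappa s\rfloor$, where $\kappa\in(0,1)$ is a small constant. Put $v=w_{11}$ and
$$
p_l=w_{2,s+l},\qquad g_l=p_l-p_{l+1},\qquad\lambda_l=(p_l+p_{l+1})/2\quad(l\ge1),
$$
and let $\lambda_0=v+\sum_{l=1}^tg_l/2$. Then $\lambda_0>p_1>\lambda_1>\cdots>p_t>\lambda_t>0$.

By the converse of Cauchy's interlacing theorem (Horn & Johnson, 2013, §4.3), $\operatorname{diag}(p_1,\ldots,p_t)$ can be bordered by a first row and column to form a symmetric matrix with eigenvalues $\lambda_0,\ldots,\lambda_t$. Comparing traces shows that the corner entry is $v$. Use this matrix as the covariance of the first score of $X_1$ and scores $s+1,\ldots,s+t$ of $X_2$. Let all other scores be independent.

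The marginal covariances are as prescribed. Comparing determinants, the only nonzero canonical correlation $\varrho$ satisfies
$$
1-\varrho^2=\frac{\lambda_0}{v}\prod_{l=1}^t\frac{\lambda_l}{p_l}\ge\frac{p_{t+1}}{p_1}\ge1-C\kappa .
$$
Thus $\varrho\le\rho$ for small $\kappa$.

Let $\mu_i=\langle\beta,\psi_i\rangle^2$, where $\psi_i$ is the unit eigenvector of this matrix for $\lambda_i$. The eigenvector-eigenvalue identity (Denton et al., 2022) states that
$$
\mu_i=\prod_{l=1}^t|\lambda_i-p_l|\Big/\prod_{0\le l\le t,\ l\ne i}|\lambda_i-\lambda_l| .
$$
Use $(\lambda_i-p_l)(\lambda_i-p_{l+1})=(\lambda_i-\lambda_l)^2-g_l^2/4$ to obtain, for $i\ge1$,
$$
\mu_i^2(\lambda_0-\lambda_i)^2=\frac{g_i^2}4\,\frac{p_1-\lambda_i}{\lambda_i-p_{t+1}}\prod_{1\le l\le t,\ l\ne i}\Big\{1-\frac{g_l^2}{4(\lambda_i-\lambda_l)^2}\Big\}.
$$
All the $g_l$ have order $s^{-a-1}$. Hence $g_l/(2|\lambda_i-\lambda_l|)\le\min(1-c,\,C/|i-l|)$, and the product is bounded away from zero.

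For $t/3\le i\le2t/3$, it follows that $\mu_i\asymp s^{-a-1}$ and $\theta_i^2=\lambda_i\mu_i\asymp s^{-2a-1}$. Choose $s=\lceil Cn^{1/(2a+1)}\rceil$, with $C$ large enough that these $\theta_i^2$ are at most $\sigma^2/n$. Lemma 1 gives both bounds. □

*Proof of Proposition 1.* Condition (B3) holds because the kernel $\min(s,t)-st$ is positive semidefinite. Since $\beta_1=\phi_{11}$, the marginal bound follows from Theorem 1(b).

On vectors $(x,-x)$, the operator $K$ has kernel $\min(s,t)-\rho st$. Its eigenfunctions solve $-\lambda\psi''=\psi$, with $\psi(0)=0$ and $\psi'(1)=-\kappa\psi(1)$, where $\kappa=\rho/(1-\rho)$. They are proportional to $\sin(\omega_it)$, with $\lambda_i=\omega_i^{-2}$ and
$$
\omega_i\cos\omega_i=-\kappa\sin\omega_i,\qquad(i-1/2)\pi<\omega_i<i\pi .
$$
In particular, $\sin^2\omega_i=\omega_i^2/(\omega_i^2+\kappa^2)\to1$. Integration by parts gives
$$
\int_0^1\sin(\pi t/2)\sin(\omega_it)\,dt=\frac{\kappa\sin\omega_i}{\omega_i^2-\pi^2/4}.
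$$
Thus $\theta_i^2\asymp i^{-6}$ and $\theta_i^2/\lambda_i\asymp i^{-4}$. Apply Lemma 1 and sum over $i\ge Cn^{1/6}$. □

*Proof of Theorem 3.* The leading eigenvalue of $K$ lies between $1/L$ and $L(1+L)$. For joint regression, apply Lemma 3(b) with $D=K$, $\rho=0$, $\lambda=1/(4L)$ and a large fixed $r$. Since $\nu$ is bounded, Lemma 4 gives $\mathrm{PE}=O(n^{-1})$.

For marginal regression, apply Lemma 3(a) to each curve, with $r=s$ and $\lambda=Lw_{s+1}$. Since $D+\lambda\ge(K+\lambda)/(1+L)$, we have $\langle\beta,(D+\lambda)^{-1}\beta\rangle\le C$. Lemma 4 gives $\mathrm{PE}\le C(s^{-2a}+s/n)$, and we take $s\asymp n^{1/(2a+1)}$.

For the lower bound we may assume that $\rho\le1/2$. Let $W=\sum_kw_k\phi_k\otimes\phi_k$ be the covariance of one curve. Apply Lemma 2 with
$$
V=(1+\rho/2)W,\quad h=\phi_1,\quad\mathcal T=\{2,\ldots,t+1\},\quad u=w_{t+1},\quad\delta=\rho/20 .
$$
Then $V'=OVO^*$ satisfies $W\le V'\le(1+\rho)W$. Use (1) for the first two curves, and let any others be independent with covariance $W$. Since $2W-V'\le W$, the leading eigenfunction of $K$ is $\beta=2^{-1/2}(O\phi_1,-O\phi_1,0,\ldots,0)$. By Lemma 2, $w_l\langle\beta_1,\phi_l\rangle^2\asymp t^{-2a-1}$ for $l\in\mathcal T$.

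Let $\hat{\mathcal G}_1$ be the span retained for the first curve, and let $P$ project onto $W^{1/2}\hat{\mathcal G}_1$. The law of $P$ is invariant under sign changes of the $\phi_l$. Hence $E(P)$ is diagonal, with entries in $[0,1]$ and trace $s_1$. As $K\ge D/2$,
$$
E(A^2)\ge\frac12\sum_lw_l\langle\beta_1,\phi_l\rangle^2\{1-E(P_{ll})\}\ge c\,(t-s_1)_+\,t^{-2a-1}.
$$
Lemma 4 adds at least $\sigma^2s_1/n$. Taking $t\asymp n^{1/(2a+1)}$ gives $\mathrm{PE}\ge ct/n$ for every $s_1$. □

*Proof of Theorem 4.* Let $G_j$ be the $n\times n$ matrix with entries $n^{-1}\langle x_{ij},x_{i'j}\rangle$. Its eigenvectors with positive eigenvalues are the normalized marginal score vectors. Put $G=\sum_jG_j$ and $\mu=\lambda d^{-1/2}$. Let $P_j$ project onto the eigenvectors of $G_j$ with eigenvalues above $\mu$, and let $P_0$ project onto the scalar covariates.

With $\tilde G=(I-P_0)G(I-P_0)$, the ridge hat matrix is $H=P_0+\tilde G(\tilde G+\lambda)^{-1}$, and
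$$
E\|\hat f_\lambda-f\|^2=\|(I-H)f\|^2+\sigma^2\operatorname{tr}(H^2).
$$
Let $Q$ be the residual projection of the marginal fit. Then $QP_j=0$ for $j=0,\ldots,d$, so $\|Q\tilde G\|\le\sum_j\|QG_j\|\le d\mu$. Since $Qf=\lambda^{-1}Q(\tilde G+\lambda)(I-H)f$,
$$
\|Qf\|^2\le(1+d^{1/2})^2\|(I-H)f\|^2\le4d\,\|(I-H)f\|^2 .
$$

For the variance, let $N=\sum_{j\ge1}\operatorname{tr}(P_j)$, and let $\tau_i\in(0,d]$ be the nonzero eigenvalues of $\sum_{j\ge1}P_j$. There are at most $N$ of them and they sum to $N$, so those in $[1/2,d]$ sum to at least $N/2$. On that interval, $\tau^2/(\tau+d^{1/2})^2\ge2\tau/(9d)$. Interlacing of $G$ and $\tilde G$, followed by $G\ge\mu\sum_{j\ge1}P_j$, gives
$$
\operatorname{tr}(H^2)\ge\operatorname{tr}\{G^2(G+\lambda)^{-2}\}\ge\sum_i\frac{\tau_i^2}{(\tau_i+d^{1/2})^2}\ge\frac N{9d}.
$$
The marginal fit therefore has dimension at most $N+\operatorname{tr}(P_0)\le10d\operatorname{tr}(H^2)$, which proves the inequality.

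For the last assertion, take $q=0$ and $n\ge d^2+2d$, with orthonormal vectors $e_k$, $g_j$ and $h_{jk}$ $(j,k=1,\ldots,d)$. Set
$$
G_j=2\sum_k(e_k+\delta h_{jk})(e_k+\delta h_{jk})^{\mathrm T}+g_jg_j^{\mathrm T},\qquad f=\sigma\{d(d+1)\}^{1/2}\sum_jg_j .
$$
For $\delta>0$, any marginal truncation either omits some $g_j$ or has dimension $d(d+1)$. Its error is thus at least $d(d+1)\sigma^2$. Letting $\delta\to0$ and then $\lambda\to0$, the ridge error tends to $2d\sigma^2$. □
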